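# Which "And"- and "Or"-Operations Can a Single Neuron Compute? A Proof Based on One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract:** *According to a result of Alvarez et al., $\max(0,a+b-1)$ and $\min(a+b,1)$ are the only fuzzy "and"- and "or"-operations that a single neuron can compute, and the activation function of such a neuron is equivalent to the rectified linear function. We derive the "and"- and the "or"-statement together from one identity, with no case analysis on the weights and no regularity assumptions. The identity also supplies a step that the original proof does not justify. We prove the statement about activation functions on the interval of inputs that the neuron actually receives; on the whole real line it is false. The same idea covers a neuron with linear post-processing, without assuming continuity, monotonicity, or associativity.*

**Keywords:** neural networks, fuzzy logic, "and"- and "or"-operations, rectified linear neurons

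## 1 Formulation of the Problem

### 1.1 What this section is about

We recall why the problem is of interest, describe what is known about it, and explain what a new proof can add.

### 1.2 Why a single neuron, and why "and" and "or"

A neuron applies a function of one variable to a linear combination of its inputs, so it is a cheap unit of computation. Fuzzy "and"- and "or"-operations combine degrees of confidence in a way that can be explained in words. An operation computable by one neuron has both advantages, which makes it worthwhile to find all such operations.

### 1.3 What is known

Links between neural networks and the Łukasiewicz operations $\max(0,a+b-1)$ and $\min(a+b,1)$ are well established; see, e.g., [2, 3, 4]. In particular, each of these operations is computed by one neuron.

Alvarez et al. [1] stated the converse: no other "and"- or "or"-operation is computed by one neuron, whatever the activation function. Theirs is the only earlier proof that we know. It has two steps, carried out once for "and" and once more for "or":

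- commutativity is used to conclude that the two inputs have equal weights;
- the activation function is then read off from the values of the operation at $a=0$ and $a=1$.

The second step is elementary. It has a familiar counterpart in probability: $\max(0,a+b-1)$ is the only copula that depends on $a+b$ alone; see, e.g., [5].

The first step, however, is not valid as written. The function $|a-b|$ is commutative, and it is computed by a neuron with weights $1$ and $-1$. Equality of the weights thus needs a further argument.

### 1.4 A natural question

One could complete the proof by treating zero weights, weights of opposite signs, and weights of the same sign separately. Can we avoid these cases, and also avoid doing everything twice?

### 1.5 What we do in this paper

We show that it is enough to evaluate the neuron at two points, the ends of a segment through the center of the unit square. The resulting identity gives equality of the weights for "and" and "or" at once.

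The second step is taken from [1]. The ratio of the weights, and the idea of following lines to the boundary of the square, also occur there, in the proof of an auxiliary result [1, Section 3.3]. What we add is the choice of the line. If we normalize by the weight of larger absolute value, then the line through the center always joins the two opposite sides $a=0$ and $a=1$, and no other line is needed.

One clarification is necessary. A representation says nothing about the activation function at inputs that the neuron never receives. We therefore prove its equivalence to the rectified linear function on the interval of received inputs, and show in Section 2.2 that this restriction cannot be removed.

No result from the literature is used in the proofs.

## 2 Definitions and the Main Results

Definitions 1–4 follow [1]; we only add a name for the set of received inputs.

**Definition 1.** *An* "and"-operation *is a commutative function $f:[0,1]^2\to[0,1]$ such that $f(0,b)=0$ and $f(1,b)=b$ for every $b$.*

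**Definition 2.** *An* "or"-operation *is a commutative function $f:[0,1]^2\to[0,1]$ such that $f(0,b)=b$ and $f(1,b)=1$ for every $b$.*

**Definition 3.** *A* neuron *(or* 1-layer neural network*) consists of real numbers $w_0,w_a,w_b$ and an arbitrary function $s:\mathbb R\to\mathbb R$, its* activation function. *It* represents *$f$ if*

$$f(a,b)=s(w_0+w_a\cdot a+w_b\cdot b)\quad\text{for all } a,b\in[0,1]. \tag{1}$$

*Its* working interval *is the set of all values $w_0+w_a\cdot a+w_b\cdot b$ with $a,b\in[0,1]$.*

**Definition 4.** *The* rectified linear function *is $s_0(z)=\max(0,z)$. Two functions $s_1,s_2$ are* equivalent *if*

$$s_1(z)=\alpha+\beta\cdot s_2(\gamma+\delta\cdot z)+\eta\cdot z\quad\text{for all real } z \tag{2}$$

*with suitable constants, and a formula of the same type expresses $s_2$ through $s_1$.*

*Comment.* If (2) holds with $\beta\ne0$ and $\delta\ne0$, then it can be solved for $s_2$, so the two functions are equivalent.

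**Theorem 1.** *A neuron represents an "and"-operation if and only if its weights $w_a,w_b$ have a common value $w\ne0$ and*

$$s(w_0+w\cdot z)=s_0(z-1)\quad\text{for all } z\in[0,2]. \tag{3}$$

*The operation is then $\max(0,a+b-1)$, and on the working interval, $s$ coincides with a function equivalent to $s_0$.*

**Theorem 2.** *A neuron represents an "or"-operation if and only if its weights $w_a,w_b$ have a common value $w\ne0$ and*

$$s(w_0+w\cdot z)=1-s_0(1-z)\quad\text{for all } z\in[0,2]. \tag{4}$$

*The operation is then $\min(a+b,1)$, and on the working interval, $s$ coincides with a function equivalent to $s_0$.*

### 2.1 Proof of Theorems 1 and 2

Let (1) hold for an operation $f$ of either type. Since $f$ is commutative, we may swap the weights, so assume that $|w_a|\le|w_b|$. Write $w_b=w$ and $w_a=k\cdot w$ with $|k|\le1$, and put $t(z)=s(w_0+w\cdot z)$. Then $f(a,b)=t(k\cdot a+b)$. Both numbers $(1\pm k)/2$ lie in $[0,1]$, so

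$$f\left(1,\frac{1-k}{2}\right)=t\left(\frac{1+k}{2}\right)=f\left(0,\frac{1+k}{2}\right). \tag{5}$$

For "and", this says $(1-k)/2=0$. For "or", it says $1=(1+k)/2$. Either way, $k=1$.

Thus $f(a,b)=t(a+b)$, and the equalities $t(b)=f(0,b)$ and $t(1+b)=f(1,b)$ give $t$ on $[0,2]$: it is $\max(0,z-1)$ for "and" and $\min(z,1)$ for "or". These are formulas (3) and (4). Since $t$ is not constant, $w\ne0$, so on the working interval these formulas express $s$ in the form (2) with $s_2=s_0$ and $\beta,\delta\neq0$.

Conversely, substituting $z=a+b$ into (3) or (4) gives the stated operation. This proves both theorems. ∎

### 2.2 Why the working interval is needed

In [1], the activation function is said to be equivalent to $s_0$ with no mention of an interval. Read as a statement about all real inputs, this is false. Consider the cutting function $h(z)=\min(1,\max(0,z))$, used, e.g., in [3]. For $a,b\in[0,1]$, we have

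$$h(a+b-1)=\max(0,a+b-1),\qquad h(a+b)=\min(a+b,1).$$

The function $h$ has two points of non-differentiability, while a function of the form (2) with $s_2=s_0$ has at most one. So $h$ represents both operations without being equivalent to $s_0$.

Theorems 1 and 2 give necessary and sufficient conditions, so nothing more can be said about $s$: outside the working interval, it is arbitrary.

## 3 Linear Post-Processing and the Auxiliary Results

### 3.1 What if we add a linear term?

The auxiliary results of [1] allow a linear function to be added to the output of the neuron. They are stated there for continuous, monotonic, associative operations, and the final verification is left to the reader. Comparing the two opposite sides of the square gives a complete proof that needs none of these three assumptions.

**Definition 5.** *A neuron* computes $f$ with linear post-processing *if, for some constants $c_0,c_a,c_b$ and all $a,b\in[0,1]$,*

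$$f(a,b)=c_0+c_a\cdot a+c_b\cdot b+s(w_0+w_a\cdot a+w_b\cdot b). \tag{6}$$

**Theorem 3.** *Exactly two "and"-operations have the form (6), namely $\max(0,a+b-1)$ and $\min(a,b)$. In every such representation, $s$ coincides on the working interval with a function equivalent to $s_0$.*

**Theorem 4.** *Exactly two "or"-operations have the form (6), namely $\min(a+b,1)$ and $\max(a,b)$. In every such representation, $s$ coincides on the working interval with a function equivalent to $s_0$.*

### 3.2 Proof of Theorems 3 and 4

After swapping $a$ and $b$ if necessary, write $w_b=w$ and $w_a=k\cdot w$ with $|k|\le1$, as before. Put

$$t(z)=c_0+c_b\cdot z+s(w_0+w\cdot z),\qquad c=c_a-k\cdot c_b.$$

Then $f(a,b)=c\cdot a+t(k\cdot a+b)$. Hence, whenever both $b$ and $b+k$ lie in $[0,1]$,

$$f(1,b)-f(0,b+k)=c. \tag{7}$$

The left-hand side equals $b$ for "and" and $1-b-k$ for "or", so (7) holds for at most one $b$. The admissible values of $b$ form an interval of length $1-|k|$. Therefore $k=\pm1$.

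- If $k=1$, then (7) with $b=0$ gives $c=0$, so $f(a,b)=t(a+b)$. By Theorems 1 and 2, $f$ is $\max(0,a+b-1)$ or $\min(a+b,1)$, and on $[0,2]$, $t(z)$ is $s_0(z-1)$ or $1-s_0(1-z)$, respectively.
- If $k=-1$, then (7) with $b=1$ gives $c=1$, so $f(a,b)=a+t(b-a)$. The equalities $t(b)=f(0,b)$ and $t(b-1)=f(1,b)-1$ give $t$ on $[-1,1]$. For "and", $t(z)=-s_0(-z)$ and $f(a,b)=\min(a,b)$. For "or", $t(z)=s_0(z)$ and $f(a,b)=\max(a,b)$.

In each case, $t$ is nonlinear on the range of $k\cdot a+b$, so $w\ne0$. On the working interval, the equality $s(w_0+w\cdot z)=t(z)-c_0-c_b\cdot z$ then expresses $s$ in the form (2) with $s_2=s_0$ and $\beta,\delta\ne0$.

Finally, the formulas just obtained show that all four operations do have the form (6). This proves both theorems. ∎

### 3.3 What remains open

Our argument relies on the nonlinear part being constant along one family of parallel lines. It does not answer the question, raised in [1], of which operations are computed exactly by a linear combination of finitely many neurons.

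## 4 Conclusions

The single identity (5) forces a neuron that computes an "and"- or an "or"-operation to give its inputs equal weights. The boundary conditions then determine the operation, and they determine the activation function on the working interval, where it is rectified linear up to equivalence. With linear post-processing, the same comparison of opposite sides of the square adds only $\min(a,b)$ and $\max(a,b)$.
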